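\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\aaa}{\mathcal{A}}
\newcommand{\mm}{\mathcal{M}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\st}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Price management with L\'evy wholesale prices: size and shape of the continuation region for small intervention costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

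\begin{document}
\maketitle

\begin{abstract}
\noindent A retailer pays a fixed cost $c$ whenever he revises his prices. For one commodity with a Brownian wholesale price, Basei proved that the continuation region shrinks like $c^{1/4}$. We let the wholesale prices be an arbitrary L\'evy process in $\rr^d$. For a continuous payoff with a well-separated, nondegenerate quadratic maximum, we prove that the radius $r$ of the optimal continuation region satisfies $r^2/h(r)\asymp c$ as $c\to0^+$, where $h$ is Pruitt's function plus the discount rate. In particular, the fourth-root law holds if and only if there is a Gaussian component. If the process is attracted at small scales to a strictly stable one, the rescaled region converges. We compute the limit for every such process in dimension one, and for every symmetric limit process in any dimension, where it is an ellipsoid. We end with two extensions, to smooth state-dependent costs and, for the value only, to mean-reverting prices.
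\end{abstract}

\section{Introduction}
\label{sec:intro}

An energy retailer pays a wholesale price which moves all the time, and charges a tariff which can be revised only at a cost. He therefore tolerates some deviation of his margin from its best level, and the question is how much. Basei \cite{Basei} answered it for one commodity with a Brownian wholesale price. Energy prices, however, have jumps, and several commodities are often sold under one contract. In this paper, we find what becomes of his small-cost estimate when the vector of wholesale prices is any L\'evy process.

\vspace{0.5cm}

Let $X_t\in\rr^d$ be the vector of spreads between final and wholesale prices. It moves as a L\'evy process and is shifted by the retailer at times $\tau_n$ of his choice. We study
\begin{equation}
\label{intro1}
V(x)=\sup\,\ee_x\bigg[\int_0^\infty e^{-\rho t}R(X_t)\,dt-c\sum_{n\ge1}e^{-\rho\tau_n}\bigg],
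\end{equation}
and its continuation region $\cc(c)$, the set of states where waiting is strictly better than intervening. In this introduction, $R$ is continuous, it behaves like $y_v-(x-x_v)\cdot Q(x-x_v)$ near its maximum point $x_v$, with $Q$ positive definite, and it stays away from $y_v$ elsewhere. For $d=1$, Brownian volatility $\sigma$ and a piecewise quadratic $R$, the main estimate of \cite{Basei} (Proposition 5.1 there) says that $\cc(c)$ is an interval around $x_v$ whose half-length is asymptotic to
\begin{equation}
\label{intro2}
\big(6\sigma^2c/Q\big)^{1/4},\qquad c\to0^+.
\end{equation}

We improve on \eqref{intro2} in three steps. First, for \emph{every} L\'evy process and all small $c$, the region $\cc(c)$ lies between two balls centred at $x_v$ whose radii are comparable to a number $r(c)$ with
\begin{equation}
\label{intro3}
r(c)^2/h(r(c))\asymp c .
\end{equation}
Here $h$ is an explicit function of the L\'evy triplet and of $\rho$, and the constants depend only on $d$ and $Q$ (Theorem \ref{thm:order}). The order is $c^{1/4}$ exactly when there is a Gaussian component.

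Second, suppose that the process is attracted at small scales to a strictly $\alpha$-stable one. This covers all processes with a Gaussian component and the usual pure-jump models. Then there are a bounded open set $D$ and a scale $\eps(c)$, regularly varying with index $1/(2+\alpha)$, such that, for each $\theta>1$ and all small $c$,
\begin{equation}
\label{intro4}
\theta^{-1}\eps(c)D\subseteq\cc(c)-x_v\subseteq\theta\,\eps(c)D
\end{equation}
(Theorem \ref{thm:limit}). These two results are proved for maxima of any order $p>0$.

Third, we compute $D$ in two cases (Theorem \ref{thm:explicit}). If $d=1$, it is an explicit interval for every index and every skewness. For a skewed limit, the interval is not symmetric and the retailer does not reset the spread to $x_v$, even at the leading order. If $d$ is arbitrary and the limit process is symmetric, $D$ is an ellipsoid, whatever the directions of the jumps.

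\vspace{0.5cm}

For diffusions, fourth-root rules have a long history in the theory of menu costs: see Barro \cite{Barro}, Dixit \cite{Dixit} and, for several products, Alvarez and Lippi \cite{AL}. In portfolio problems, ellipsoidal regions were derived formally by Atkinson and Wilmott \cite{AW}. Altarovici et al.~\cite{AMS} proved that the corresponding policy is optimal at the leading order. Related results for hedging and tracking are due to Gobet and Landon \cite{GL} and Cai et al.~\cite{CRT1,CRT2}. The results of \cite{AMS,CRT1,CRT2,GL} concern continuous processes, and describe values and almost optimal policies rather than the exact continuation region.

With jumps, the closest work is Rosenbaum and Tankov \cite{RT}, on the discretization of hedging strategies, where the exponent $1/(2+\alpha)$ already appears. They treat one-dimensional semimartingales with stable-like jumps of index $1<\alpha<2$. They optimize within the class of rules which return to the target on leaving an interval, and give the optimal interval explicitly in the symmetric case.

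Our limit problem is a nonlocal obstacle problem with a quadratic source. For the fractional Laplacian, Segatti and V\'azquez \cite{SV} solved it in the radial case, using a formula of Dyda \cite{Dyda}. Kitano \cite{Kitano} recently proved, for the same operator, that a non-radial quadratic source gives an ellipsoid. We obtain ellipsoids for all symmetric stable operators, including singular and degenerate ones. To do so we restrict the operator to lines, a device known for the torsion function of the ball, see \cite{RO}. For skewed operators of order between $1$ and $2$, the role of Jacobi weights is known from Ervin et al.~\cite{EHR}.

We borrow three more ideas. The reduction of impulse control to a one-parameter family of stopping problems is standard, see e.g.\ Christensen and Sohr \cite{CS}. The function $h$ comes from Pruitt's estimates of exit times \cite{Pruitt}; for their proof by test functions, see Schilling \cite{Schilling}. Our comparison of two generators adapts Krylov's method of shaking the coefficients \cite{Krylov}.

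\vspace{0.5cm}

The contribution of this paper consists of \eqref{intro3}, \eqref{intro4} and the formulas for $D$. They describe the exact continuation region, with optimization over all impulse controls, and need no moment, density or ellipticity condition. Convergence of value functions would not give \eqref{intro4}, because a small function may be positive on a large set. The key is a pointwise comparison with no additive error (Proposition \ref{prop:stab}), which avoids any regularity theory for the free boundary.

\vspace{0.5cm}

Section \ref{sec:form} sets up the model and Section \ref{sec:verif} gives a verification theorem. Section \ref{sec:opt} constructs an optimal control. The main results are in Section \ref{sec:est}. Section \ref{sec:ext} contains two extensions, and Section \ref{sec:concl} lists what remains open.

\section{Formulation of the problem}
\label{sec:form}

The wholesale prices are $S_t=S_0-Y_t$, where $Y$ is a L\'evy process in $\rr^d$ with its completed natural filtration. We write $\ee e^{i\xi\cdot Y_t}=e^{-t\psi(\xi)}$, with
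\[
\psi(\xi)=-ib\cdot\xi+\tfrac12\xi\cdot\Sigma\xi+\int\big(1-e^{i\xi\cdot z}+i\xi\cdot z\ind_{|z|<1}\big)\nu(dz).
\]
No condition is imposed on the triplet $(b,\Sigma,\nu)$. If the final prices are changed by $\delta_n\in\rr^d$ at times $\tau_n$, the spread is
\begin{equation}
\label{defX}
X_t=x+Y_t+\sum_{\tau_n\le t}\delta_n .
\end{equation}
The following assumption holds throughout the paper.

\begin{ass}[\textbf{Payoff}]
\label{ass:R}
The function $R:\rr^d\to\rr$ is continuous. For some point $x_v$, with $y_v=R(x_v)$, the loss $g(x)=y_v-R(x_v+x)$ satisfies
\[
\inf_{|x|\ge\delta}g(x)>0\quad\text{for all }\delta>0,\qquad\quad g(x)=q(x)+o(|x|^p)\quad\text{as }x\to0.
\]
Here $p>0$, and $q$ is continuous, positively homogeneous of degree $p$ and positive away from the origin.
\end{ass}

The \emph{quadratic case} is $p=2$ and $q(x)=x\cdot Qx$, with $Q$ symmetric. It includes the payoff of \cite{Basei}, whose curvature parameter is our $Q$. After a translation, \emph{we assume from now on that $x_v=0$}.

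\begin{defn}[\textbf{Controls and value function}]
Fix $\rho>0$ and $c>0$. An admissible control $u=\{(\tau_n,\delta_n)\}_{n\ge1}$ consists of stopping times $\tau_n\uparrow\infty$ with $\ee\sum_ne^{-\rho\tau_n}<\infty$, and of $\mathcal F_{\tau_n}$-measurable vectors $\delta_n$. We denote by $J(x;u)\in[-\infty,\infty[$ the expectation in \eqref{intro1}, and set
\[
V(x)=\sup_uJ(x;u),\qquad\mm V=\sup V-c,\qquad\cc(c)=\{V>\mm V\}.
\]
\end{defn}

Let $B_r$ be the open ball of radius $r$ about the origin. Put $q_-=\frac12\min_{|x|=1}q$ and $q_+=2\max_{|x|=1}q$. For a small enough $r_0>0$,
\begin{equation}
\label{gbounds}
g(x)\ge q_-(|x|\wedge r_0)^p\ \text{ on }\rr^d,\qquad g(x)\le q_+|x|^p\ \text{ on }B_{r_0}.
\end{equation}
The truncated loss $\bar g=g\wedge q_-r_0^p$ is bounded and uniformly continuous, and also satisfies \eqref{gbounds}. We fix $r_1\in\,]0,r_0]$ such that $\bar g=g$ on $B_{r_1}$.

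The activity of the process at scale $r$ is measured by
\begin{equation}
\label{defh}
h(r)=\rho+\frac{\tr\Sigma}{r^2}+\int\Big(\frac{|z|^2}{r^2}\wedge1\Big)\nu(dz)+\frac{|b_r|}{r},
\end{equation}
where $b_r=b+\int z(\ind_{|z|<r}-\ind_{|z|<1})\nu(dz)$. On $\{r\le|z|<s\}$ we have $|z|/s\le1$ and $|z|/r\le|z|^2/r^2$. Using these bounds on $b_s-b_r$ gives
\begin{equation}
\label{doubling}
\tfrac12h(s)\le h(r)\le2(s/r)^2h(s),\qquad 0<r\le s.
\end{equation}

\section{Verification theorem}
\label{sec:verif}

The value function need not be differentiable in our setting, so we base the verification on optimal stopping. Several processes will be compared, and we need a common notation.

By a \emph{generator} we mean an operator $A=\mathcal L-k$, where $k\ge0$ and $\mathcal L$ generates a L\'evy process $Z$. Its \emph{exponent} $\Psi$ is defined by $Ae^{i\xi\cdot x}=-\Psi(\xi)e^{i\xi\cdot x}$. The generator of our problem, with exponent $\rho+\psi$, is denoted by $\aaa$. Finally, $\varphi_\delta$ is a smooth even probability density supported in $B_\delta$.

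\begin{defn}
For a generator $A$ and a continuous function $f$, let
\[
\st[A,f](x)=\sup_\tau\ee\int_0^\tau e^{-kt}f(x+Z_t)\,dt\in[0,\infty].
\]
The supremum is over the stopping times $\tau$ for which there is a constant $N$ with $\tau\le N$ and $|Z_t|\le N$ for $t<\tau$.
\end{defn}

The map $f\mapsto\st[A,f]$ is increasing and positively homogeneous, and commutes with translations. The function $\st[A,f]$ is positive where $f$ is. It is lower semicontinuous, being a supremum of continuous functions. If $\tilde A$ has exponent $\Psi(\xi/r)/H$, with $r,H>0$, a change of space and time gives
\begin{equation}
\label{scaling}
\st[A,f](rx)=H^{-1}\st[\tilde A,f(r\,\cdot)](x).
\end{equation}

\begin{lemma}
\label{lem:basic}
Let $v=\st[A,f]$.
\begin{itemize}
\item[(i)] If $w\in C_c^\infty$, $w\ge0$ and $Aw+f\le0$, then $v\le w$.
\item[(ii)] If $v$ is bounded and has bounded support, then $A(v*\varphi_\delta)+f*\varphi_\delta\le0$.
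\end{itemize}
\end{lemma}

\begin{proof}
Claim (i) follows from Dynkin's formula.

For (ii), let $\zeta=t\wedge\inf\{s:|Z_s|\ge1\}$. The payoff of each stopping time is continuous in $x$. By Lindel\"of's theorem, $v$ is the supremum of the payoffs of a sequence $\tau^1=0,\tau^2,\dots$ Consider the following rule: wait until $\zeta$; if $|Z_\zeta|\le m$, continue with the best of $\tau^1,\dots,\tau^m$ for the restarted process; otherwise stop. The strong Markov property and monotone convergence as $m\to\infty$ give
\[
v(x)\ge\ee\bigg[\int_0^\zeta e^{-ks}f(x+Z_s)\,ds+e^{-k\zeta}v(x+Z_\zeta)\bigg].
\]
Since $\zeta$ does not depend on $x$, we may convolve with $\varphi_\delta$. Dynkin's formula for $v*\varphi_\delta$ then yields
\[
\ee\int_0^\zeta e^{-ks}\big(A(v*\varphi_\delta)+f*\varphi_\delta\big)(x+Z_s)\,ds\le0.
\]
Divide by $t$ and let $t\to0^+$.
\end{proof}

For $\lambda\ge0$, we set
\[
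G_\lambda=\st[\aaa,\lambda-\bar g].
\]
This is the gain from waiting for a retailer who is credited $\lambda$ per unit of time. Since $\rho>0$ and $\bar g$ is bounded and uniformly continuous, so is $G_\lambda$, and the supremum may be taken over all stopping times.

\begin{prop}[\textbf{Verification Theorem}]
\label{prop:verif}
Suppose that $\{G_\lambda>0\}\subseteq B_{r_1}$ and $\max G_\lambda=G_\lambda(x^*)=c$. Then
\begin{equation}
\label{VG}
V=\frac{y_v-\lambda}{\rho}+G_\lambda,\qquad V-\mm V=G_\lambda,\qquad\cc(c)=\{G_\lambda>0\}.
\end{equation}
The control $u^*$ which moves the spread to $x^*$ whenever it is outside $\cc(c)$ is optimal.
\end{prop}

\begin{proof}
Write $G=G_\lambda$. We use the classical theorem on the Snell envelope \cite[Chap.~I]{PS}: for each $y$, the bounded process
\begin{equation}
\label{snell}
e^{-\rho t}G(y+Y_t)+\int_0^te^{-\rho s}(\lambda-\bar g)(y+Y_s)\,ds
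\end{equation}
is a supermartingale, and it is a martingale up to the first exit of $y+Y$ from $\{G>0\}$.

Given an admissible control, let $X_n^-$ and $X_n^+$ be the states just before and just after the $n$-th impulse. Apply optional sampling to \eqref{snell} between consecutive interventions and add up:
\begin{equation}
\label{sum}
\ee\int_0^\infty e^{-\rho t}(\lambda-\bar g(X_t))\,dt\le G(x)+\ee\sum_ne^{-\rho\tau_n}\big(G(X_n^+)-G(X_n^-)\big).
\end{equation}
As $0\le G\le c$ and $\bar g\le g$, we get $J(x;u)\le(y_v-\lambda)/\rho+G(x)$.

The point $x^*$ lies in the open set $\{G>0\}$. Hence, under $u^*$, the waiting times after the first intervention are positive, independent and identically distributed, and $u^*$ is admissible. For this control \eqref{sum} is an equality, each increment of $G$ equals $c$, and $\bar g(X_t)=g(X_t)$. So the bound is attained, and \eqref{VG} follows.
\end{proof}

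\section{Optimal price strategy}
\label{sec:opt}

To apply Proposition \ref{prop:verif}, we have to bound the support of $G_\lambda$ and to choose $\lambda$.

\subsection{A barrier for an arbitrary generator}

In this subsection $A$ is any nonzero generator, and $h>0$ is defined by \eqref{defh} from its triplet, with $k$ in place of $\rho$.

\begin{lemma}
\label{lem:bump}
There is $C_0\ge1$, depending only on $d$, with the following property. For each $r>0$ there is $w\in C_c^\infty(B_r)$ such that $0\le w\le1$, $w(0)\ge1/2$ and
\[
|Aw|\le C_0h(r)\ \text{ on }\rr^d,\qquad Aw\le-h(r)/32\ \text{ on }B_{r/16}.
\]
\end{lemma}

\begin{proof}
Replacing $Z$ by $Z/r$, we may assume $r=1$. Fix $\chi\in C_c^\infty(B_{1/2})$ with $0\le\chi(y)\le1-|y|^2/4$ on $B_2$, the second inequality being an equality on $B_{1/4}$. Let $e$ be a unit vector with $b\cdot e=|b|$, and set $w(x)=\chi(x+e/8)$. The bound on $|Aw|$ follows from Taylor's formula.

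Let $|x|<1/16$ and $y=x+e/8$, so that $|y|<3/16$. We estimate each term of $A\chi(y)$. The killing term is at most $-k/2$, and the Gaussian term equals $-\tr\Sigma/4$. Thanks to the shift, the drift term is $-b\cdot y/2\le-|b|/32$. For $|z|<1$ we have
\[
\chi(y+z)-\chi(y)-\nabla\chi(y)\cdot z\le-|z|^2/4.
\]
For $|z|\ge1$ we have $\chi(y+z)-\chi(y)=-\chi(y)\le-1/2$. The sum of all the terms is at most $-h(1)/32$.
\end{proof}

\begin{lemma}
\label{lem:support}
Let $\kappa=16^{-p}q_-/(64C_0)$. If $f$ is continuous and $f(x)\ge q_-(|x|\wedge r)^p$, then
\[
\st[A,\kappa r^p-f]\le\frac{32\kappa r^p}{h(r)}\ind_{B_r}.
\]
\end{lemma}

\begin{proof}
Take $w$ from Lemma \ref{lem:bump} and let $\tilde w=32\kappa r^pw/h(r)$. On $B_{r/16}$ we have $A\tilde w+\kappa r^p\le0\le f$. Elsewhere, $A\tilde w+\kappa r^p\le64C_0\kappa r^p=q_-(r/16)^p\le f$. We conclude by Lemma \ref{lem:basic}(i).
\end{proof}

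\subsection{Application of the verification theorem}

\begin{prop}
\label{prop:opt}
For each small $c>0$ there is a unique $\lambda(c)>0$ with $\max G_{\lambda(c)}=c$, and the conclusions of Proposition \ref{prop:verif} hold for $\lambda=\lambda(c)$. The function $\lambda(c)$ is continuous and strictly increasing, with $\lambda(0^+)=0$.
\end{prop}

\begin{proof}
The function $\lambda\mapsto\sup G_\lambda$ is convex, as a supremum of affine functions, and Lipschitz with constant $1/\rho$. It vanishes at $0$ and is positive for $\lambda>0$. It is therefore strictly increasing, and we let $\lambda(c)$ be its inverse. If $\lambda(c)\le\kappa r_1^p$, Lemma \ref{lem:support} gives $\{G_{\lambda(c)}>0\}\subseteq B_{r_1}$. In particular, the supremum is attained.
\end{proof}

From now on, $x^*(c)$ denotes any maximum point of $V$, that is, any optimal reset point.

\section{Estimates with respect to the intervention cost}
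\label{sec:est}

We first find the size of $\cc(c)$, then its limit shape, and finally explicit formulas. The symbol $\asymp$ means that the ratio of two quantities stays between positive constants.

\subsection{The size of the continuation region}

\begin{thm}
\label{thm:order}
Let $Y$ be any L\'evy process, let Assumption \ref{ass:R} hold, and set $r(c)=\sup\{|x|:x\in\cc(c)\}$. There is $C\ge1$, depending only on $d$, $p$ and $q$, such that, for all small $c$,
\[
B_{r(c)/C}\subseteq\cc(c),\qquad\frac cC\le\frac{r(c)^p}{h(r(c))}\le Cc,\qquad\frac1C\le\frac{\lambda(c)}{r(c)^p}\le C.
\]
\end{thm}

\begin{proof}
Let $\lambda=\lambda(c)$, and define $s_-<s_+$ by $\lambda=2q_+s_-^p=\kappa s_+^p$. On $B_{s_-}$ we have $\lambda-\bar g\ge\lambda/2$. Together with Lemma \ref{lem:support}, this gives
\[
B_{s_-}\subseteq\cc(c)\subseteq B_{s_+},\qquad c\le32\lambda/h(s_+).
\]
Let $T$ be the exit time of $Y$ from $B_{s_-}$, and take $w$ from Lemma \ref{lem:bump} with $r=s_-$. By Dynkin's formula,
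\[
\tfrac12\le w(0)=-\ee\int_0^Te^{-\rho t}\aaa w(Y_t)\,dt\le C_0h(s_-)\,\ee\int_0^Te^{-\rho t}dt.
\]
Using $T$ in the definition of $G_\lambda(0)$, we get $c\ge G_\lambda(0)\ge\lambda/(4C_0h(s_-))$. The ratio $s_+/s_-$ depends only on $d,p,q$, and $s_-\le r(c)\le s_+$. The claims now follow from \eqref{doubling}.
\end{proof}

\begin{cor}
\label{cor:order}
For $\alpha\in[0,2]$, we have $r(c)\asymp c^{1/(p+\alpha)}$ as $c\to0^+$ if and only if $h(r)\asymp r^{-\alpha}$ as $r\to0^+$. For $p=2$, we have $r(c)\asymp c^{1/4}$ if $\Sigma\ne0$, and $r(c)=o(c^{1/4})$ if $\Sigma=0$.
\end{cor}

\begin{proof}
We have seen that $r(c)\asymp s_+$ and $c\asymp s_+^p/h(s_+)$. By Proposition \ref{prop:opt}, $s_+$ takes every small value as $c$ varies. This proves the first claim. For $p=2$ we have $r(c)^4/c\asymp r(c)^2h(r(c))$, and $r^2h(r)\to\tr\Sigma$ by dominated convergence.
\end{proof}

\subsection{The limit shape}

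To replace bounds by limits, we ask the process to have a scaling limit.

\begin{ass}[\textbf{Local stability}]
\label{ass:S}
There are $\alpha\in[0,2]$ and a positive function $H$, regularly varying at $0$ with index $-\alpha$, such that
\[
\Psi_r(\xi):=\frac{\rho+\psi(\xi/r)}{H(r)}\longrightarrow\Psi_0(\xi)\qquad\text{as $r\to0^+$, for almost every $\xi$.}
\]
Here $\Psi_0$ is the exponent of a nonzero strictly $\alpha$-stable process if $\alpha>0$, and a positive constant if $\alpha=0$.
\end{ass}

The limit may be degenerate, and a pure drift counts as strictly $1$-stable. We denote by $\eps=\eps(c)$ any function such that
\begin{equation}
\label{defeps}
\eps\to0,\qquad\eps^p/H(\eps)\sim c,\qquad\text{as }c\to0^+.
\end{equation}
It exists and is regularly varying with index $1/(p+\alpha)$, see \cite[Thm.~1.5.12]{BGT}. If $H(r)=r^{-\alpha}$, we can take $\eps=c^{1/(p+\alpha)}$.

Let $\aaa_r$ and $\aaa_0$ be the generators with exponents $\Psi_r$ and $\Psi_0$. Then
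\begin{equation}
\label{genconv}
\|(\aaa_r-\aaa_0)w\|_\infty\le(2\pi)^{-d}\int|\Psi_r-\Psi_0|\,|\hat w|\,d\xi\longrightarrow0,\qquad w\in C_c^\infty.
\end{equation}
Indeed, each $|\Psi_r|^{1/2}$ is even and subadditive \cite[\S7]{BF}. Along any sequence $r\to0^+$, these functions are uniformly bounded on a set $E$ of positive measure. They are then uniformly bounded on $E-E$, which contains a ball about the origin. Hence $|\Psi_r(\xi)|\le C(1+|\xi|^2)$ along the sequence, and dominated convergence applies.

Set $g_r(x)=r^{-p}\bar g(rx)$. Then
\begin{equation}
\label{gconv}
g_r\to q\ \text{ locally uniformly},\qquad g_r(x)\ge q_-\big(|x|\wedge(r_0/r)\big)^p.
\end{equation}
We introduce the rescaled problem and the limit problem:
\[
G^r_\lambda=\st[\aaa_r,\lambda-g_r],\qquad U_\lambda=\st[\aaa_0,\lambda-q].
\]
By \eqref{scaling} and the homogeneity of $\Psi_0$ and $q$,
\begin{equation}
\label{scaling2}
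G_{r^p\lambda}(rx)=\frac{r^p}{H(r)}G^r_\lambda(x),\qquad U_{\theta^p\lambda}(\theta x)=\theta^{p+\alpha}U_\lambda(x).
\end{equation}
For $\lambda>0$, the function $U_\lambda$ is positive near the origin. By Lemma \ref{lem:support}, it is bounded and has bounded support. So there is a unique $\lambda_*>0$ with $\sup U_{\lambda_*}=1$, and we define
\[
U=U_{\lambda_*},\qquad D=\{U>0\}.
\]
The set $D$ is a bounded open neighbourhood of the origin. It is star-shaped, by \eqref{scaling2} and monotonicity in $\lambda$.

The next result says that the change of generator and of loss is fully compensated by an arbitrarily small change of $\lambda$.

\begin{prop}
\label{prop:stab}
Let Assumption \ref{ass:S} hold and let $0<\lambda<\lambda'$. For all small $r$,
\[
G^r_\lambda\le U_{\lambda'}\qquad\text{and}\qquad U_\lambda\le G^r_{\lambda'}\qquad\text{on }\rr^d.
\]
\end{prop}

\begin{proof}
Let $(A_1,f_1)$ and $(A_2,f_2)$ be the pairs $(\aaa_0,q)$ and $(\aaa_r,g_r)$, in either order. Put $v_1=\st[A_1,\lambda'-f_1]$. We show that, if
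\begin{equation}
\label{apriori}
v_1\le L\ind_{B_L}\quad\text{for some $L$ and all small $r$},
\end{equation}
then $\st[A_2,\lambda-f_2]\le v_1$ for all small $r$. This is enough. When $A_1=\aaa_0$, condition \eqref{apriori} holds by Lemma \ref{lem:support}, and we obtain the first inequality. That inequality, applied to $(\lambda',\lambda'+1)$, gives \eqref{apriori} when $A_1=\aaa_r$.

\emph{Step 1: constants.} Let $\eta=(\lambda'-\lambda)/2$. Fix a smooth $\chi$ with $\ind_{B_L}\le\chi\le\ind_{B_{L+1}}$. By \eqref{genconv}, there is $L_1$ with $L\|A_2\chi\|_\infty\le L_1$ for small $r$. By \eqref{gconv}, there is $N\ge L+1$ with $f_2\ge\lambda+L_1$ outside $B_N$ for small $r$. Write $f^{[\delta]}(x)=\max_{|z|\le\delta}f(x+z)$. Again by \eqref{gconv}, there is $\delta>0$ with
\[
f_1^{[2\delta]}\le f_2+\eta\quad\text{on $B_N$, for small $r$.}
\]
None of these constants depends on $r$.

\emph{Step 2: a smooth function below $v_1$.} Let
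\[
v=\st\big[A_1,\lambda'-f_1^{[\delta]}\big],\qquad w=v*\varphi_\delta.
\]
For $|z|\le\delta$ we have $f_1^{[\delta]}(\cdot+z)\ge f_1$, and so $v(\cdot+z)\le v_1$. Hence $v\le v_1$ and $0\le w\le v_1\le L\chi$. By Lemma \ref{lem:basic}(ii),
\[
A_1w\le f_1^{[\delta]}*\varphi_\delta-\lambda'\le f_1^{[2\delta]}-\lambda'.
\]

\emph{Step 3: change of generator.} By \eqref{genconv} and \eqref{apriori}, for small $r$,
\[
\|(A_2-A_1)w\|_\infty\le\|v\|_{L^1}\|(A_2-A_1)\varphi_\delta\|_\infty\le\eta.
\]
On $B_N$, it follows that $A_2w\le f_2+2\eta-\lambda'=f_2-\lambda$. At a point outside $B_N$, the nonnegative function $L\chi-w$ vanishes, so $A_2(L\chi-w)\ge0$ there. At such a point, $A_2w\le L_1\le f_2-\lambda$. Lemma \ref{lem:basic}(i) now gives $\st[A_2,\lambda-f_2]\le w\le v_1$.
\end{proof}

\begin{thm}
\label{thm:limit}
Let Assumptions \ref{ass:R} and \ref{ass:S} hold, and let $\eps$ be as in \eqref{defeps}. Then $\lambda(c)\sim\lambda_*\eps^p$ as $c\to0^+$. For each $\theta>1$ and all small $c$,
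\begin{equation}
\label{profile}
\theta^{-p-3}\,U(\theta x)\le\frac{(V-\mm V)(\eps x)}{c}\le\theta^{p+3}\,U(x/\theta),\qquad x\in\rr^d.
\end{equation}
In particular,
\begin{equation}
\label{shape}
\theta^{-1}\eps D\subseteq\cc(c)\subseteq\theta\eps D.
\end{equation}
If $U$ is continuous and has a unique maximum point $z^*$, then $x^*(c)/\eps\to z^*$.
\end{thm}

\begin{proof}
Let $\lambda_c=\lambda(c)/\eps^p$ and $\tilde c=\eps^p/H(\eps)$. By \eqref{VG} and \eqref{scaling2},
\[
(V-\mm V)(\eps x)=\tilde c\,G^\eps_{\lambda_c}(x),\qquad\sup G^\eps_{\lambda_c}=c/\tilde c\to1.
\]
By Proposition \ref{prop:stab}, $\sup G^\eps_\lambda\to(\lambda/\lambda_*)^{1+\alpha/p}$ for each fixed $\lambda>0$. Monotonicity in $\lambda$ forces $\lambda_c\to\lambda_*$. A second application of the proposition gives, for small $c$,
\[
U_{\theta^{-p}\lambda_*}\le G^\eps_{\lambda_c}\le U_{\theta^p\lambda_*}.
\]
Now \eqref{profile} follows from \eqref{scaling2}, since $\alpha\le2$ and $\tilde c/c\to1$. Comparing the sets where the three functions in \eqref{profile} are positive, we get \eqref{shape}. If $U$ is continuous, the middle term of \eqref{profile} converges uniformly to $U$, which gives the last claim.
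\end{proof}

\subsection{Explicit formulas in the quadratic case}

In this subsection $q(x)=x\cdot Qx$, and we set $\omega_\alpha=\Gamma(3+\alpha)/2$. We recall two standard representations, see \cite[Chap.~1]{KP} and \cite[\S14]{Sato}.

If $d=1$, the exponents $\Psi_0$ allowed in Assumption \ref{ass:S} are exactly
\begin{equation}
\label{psi1}
\Psi_0(\xi)=\gamma(-i\xi)^a(i\xi)^{\hat a},\qquad\gamma>0,\quad(a,\hat a)\in[0,1]^2,\quad\alpha=a+\hat a,
\end{equation}
with principal powers. For $\alpha>0$, the ratio $a/\alpha$ is the probability that the stable process is positive at time $1$. For $0<\alpha<2$, the L\'evy density is $\gamma n(z)$, where
\begin{equation}
\label{density}
n(z)=\frac{\Gamma(1+\alpha)}{\pi}\,\frac{\sin(\pi a)\ind_{z>0}+\sin(\pi\hat a)\ind_{z<0}}{|z|^{1+\alpha}}.
\end{equation}
In any dimension, the symmetric exponents are exactly
\begin{equation}
\label{psid}
\Psi_0(\xi)=\int_{|e|=1}|e\cdot\xi|^\alpha\mu(de),
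\end{equation}
where $\mu$ is a nonzero finite measure on the sphere and $0^0=1$.

We need a way to recognize $U_\lambda$, and one computation.

\begin{lemma}
\label{lem:identify}
Let $v\ge0$ be continuous with compact support. Suppose that $\aaa_0v\le q-\lambda$ in the sense of distributions, with equality on $\{v>0\}$. Then $v=U_\lambda$.
\end{lemma}

\begin{proof}
We have $q*\varphi_\delta=q+\eta_\delta$, with constants $\eta_\delta>0$ tending to $0$. Let $w=v*\varphi_\delta$. Then $\aaa_0w\le q+\eta_\delta-\lambda$, so $\st[\aaa_0,\lambda-\eta_\delta-q]\le w$ by Lemma \ref{lem:basic}(i). Letting $\delta\to0$ for each fixed stopping time gives $U_\lambda\le v$.

Let $O$ be the set of points at distance more than $\delta$ from $\{v=0\}$. On $O$ we have $\aaa_0w=q+\eta_\delta-\lambda$. Let $T$ be the exit time of $x+Z$ from $O$, where $Z$ is the process of $\aaa_0$. Either $T<\infty$ almost surely (if $\alpha>0$), or the killing rate is positive (if $\alpha=0$). Dynkin's formula at $T\wedge N$, with $N\to\infty$, gives
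\[
w(x)\le U_\lambda(x)+\sup_{\rr^d\setminus O}w.
\]
The last term tends to $0$ with $\delta$, by the uniform continuity of $v$.
\end{proof}

\begin{lemma}
\label{lem:1d}
Let $A$ have exponent \eqref{psi1} with $\gamma=1$. For $\ell>0$, set $z_-=-(1+a)\ell$, $z_+=(1+\hat a)\ell$ and
\[
v(x)=(z_+-x)_+^{1+a}(x-z_-)_+^{1+\hat a}.
\]
Then, in the sense of distributions on $\rr$,
\begin{equation}
\label{1dineq}
Av\le\omega_\alpha\Big(x^2-\frac{(1+a)(1+\hat a)}{1+\alpha}\,\ell^2\Big),\qquad\text{with equality on }]z_-,z_+[.
\end{equation}
\end{lemma}

\begin{proof}
As distributions, both sides depend continuously on $(a,\hat a)\in[0,1]^2$. So we may assume $0<a,\hat a<1$ and $\alpha\ne1$. Then $v$ is of H\"older class $C^{1+\min(a,\hat a)}$, and $1+\min(a,\hat a)>\alpha$. Hence $Av$ is a continuous function, given by the usual integral against $n$.

Two integrations by parts show that
\begin{equation}
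\label{potential}
Av=P'',\qquad P(x)=\frac1{\alpha(\alpha-1)}\int v(y)\,(y-x)^2n(y-x)\,dy.
\end{equation}
This holds first for test functions in place of $v$, and then for $v$ by mollification.

Fix $x\in\,]z_-,z_+[$ and consider, with principal powers,
\[
F(y)=(y-z_+)^{1+a}(y-z_-)^{1+\hat a}(y-x)^{1-\alpha}.
\]
The exponents add up to $3$, so $F$ is holomorphic outside $[z_-,z_+]$. Its singularity at $x$ is integrable. On the upper side of the cut, $\operatorname{Im}F$ equals $-\sin(\pi a)\,v(y)|y-x|^{1-\alpha}$ for $y>x$, and $-\sin(\pi\hat a)\,v(y)|y-x|^{1-\alpha}$ for $y<x$. Collapsing a large, positively oriented circle onto the cut and using \eqref{density}, we obtain
\[
P(x)=\frac{\Gamma(1+\alpha)}{\alpha(\alpha-1)}\,\frac1{2\pi i}\oint F(y)\,dy.
\]
On the circle we may differentiate twice in $x$. By \eqref{potential},
\[
Av(x)=\frac{\Gamma(1+\alpha)}{2\pi i}\oint y\,\Big(1-\frac{z_+}y\Big)^{1+a}\Big(1-\frac{z_-}y\Big)^{1+\hat a}\Big(1-\frac xy\Big)^{-1-\alpha}dy.
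\]
The logarithm of the product of the three brackets is $\sum_{j\ge1}s_j/(jy^j)$, where
\[
s_j=(1+\alpha)x^j-(1+a)z_+^j-(1+\hat a)z_-^j.
\]
Therefore $Av(x)=\Gamma(1+\alpha)(s_1^2+s_2)/2$. Our choice of $z_\pm$ gives
\[
s_1=(1+\alpha)x,\qquad s_2=(1+\alpha)x^2-(2+\alpha)(1+a)(1+\hat a)\ell^2,
\]
which proves the equality in \eqref{1dineq}.

Outside the interval, $Av(x)=\int v(y)n(y-x)\,dy$ decreases as $x$ moves away from it. The right-hand side of \eqref{1dineq} increases, because $z_-<0<z_+$. By continuity, the two sides agree at $z_\pm$, and the inequality follows.
\end{proof}

\begin{thm}
\label{thm:explicit}
In the quadratic case, the objects in Theorem \ref{thm:limit} are as follows.
\begin{itemize}
\item[(i)] Let $d=1$, let $\Psi_0$ be as in \eqref{psi1}, and set
\[
\ell=\bigg(\frac{\omega_\alpha\gamma}{Q\,(1+a)^{1+a}(1+\hat a)^{1+\hat a}}\bigg)^{1/(2+\alpha)}.
\]
Then $U=Qv/(\omega_\alpha\gamma)$, with $v$ as in Lemma \ref{lem:1d}, and
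\[
D=\,\big]-(1+a)\ell,\,(1+\hat a)\ell\big[,\qquad z^*=(\hat a-a)\ell,\qquad\lambda_*=\frac{(1+a)(1+\hat a)}{1+\alpha}\,Q\ell^2.
\]
\item[(ii)] Let $d\ge1$ and let $\Psi_0$ be symmetric, as in \eqref{psid}. The equation
\begin{equation}
\label{riccati}
Q=\frac{\omega_\alpha}{1+\alpha}\int(e\cdot Me)^{\alpha/2}\Big(M+\alpha\,\frac{Mee^\top M}{e\cdot Me}\Big)\mu(de)
\end{equation}
has a unique symmetric positive definite solution $M$. We have $U(x)=(1-x\cdot Mx)_+^{1+\alpha/2}$ and
\[
D=\{x:x\cdot Mx<1\},\qquad z^*=0,\qquad\lambda_*=\frac{\tr(QM^{-1})}{d+\alpha}.
\]
\end{itemize}
\end{thm}

\begin{proof}
\emph{Part (i).} By Lemmas \ref{lem:identify} and \ref{lem:1d}, $Qv/(\omega_\alpha\gamma)=U_\lambda$ for the stated value of $\lambda$. The only maximum point of $v$ is $(\hat a-a)\ell$, where $v$ equals $(1+a)^{1+a}(1+\hat a)^{1+\hat a}\ell^{2+\alpha}$. The choice of $\ell$ makes $\max U_\lambda=1$.

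\emph{Part (ii): existence of $M$.} On symmetric positive definite matrices, let
\[
I(M)=\int(e\cdot Me)^{\alpha/2}\mu(de),\qquad\Theta(M)=(d+\alpha)\log\tr(QM^{-1})+2\log I(M)+\log\det M.
\]
The smooth function $\Theta$ is unchanged when $M$ is multiplied by a positive number. So, to minimize it, we may assume that the smallest eigenvalue of $M$ is $1$. The first two terms are then bounded below, and $\log\det M\ge\log\|M\|$. Hence $\Theta$ has a global minimum point. There its gradient vanishes:
\[
(d+\alpha)\frac{M^{-1}QM^{-1}}{\tr(QM^{-1})}=\frac\alpha{I(M)}\int(e\cdot Me)^{\alpha/2-1}ee^\top\mu(de)+M^{-1}.
\]
Multiplying by $M$ on both sides, we obtain \eqref{riccati} up to a positive scalar factor. The right-hand side of \eqref{riccati} is homogeneous of degree $1+\alpha/2$, so a multiple of $M$ is a solution.

\emph{Part (ii): identification and uniqueness.} Let $M$ be any positive definite solution and $v(x)=(1-x\cdot Mx)_+^{1+\alpha/2}$. We have $\aaa_0=\int A_e\,\mu(de)$, where $A_e$ has exponent $|e\cdot\xi|^\alpha$ and acts separately on each line parallel to $e$. Put
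\[
m=e\cdot Me,\qquad t=\frac{e\cdot Mx}m,\qquad\varrho=t^2+\frac{1-x\cdot Mx}m.
\]
On each such line, $t$ is a unit-speed coordinate, $\varrho$ is constant, and $v=m^{1+\alpha/2}(\varrho-t^2)_+^{1+\alpha/2}$. If $\varrho>0$, Lemma \ref{lem:1d} with $a=\hat a=\alpha/2$ gives
\[
A_ev\le\omega_\alpha m^{1+\alpha/2}\Big(t^2-\frac\varrho{1+\alpha}\Big)=\frac{\omega_\alpha m^{\alpha/2}}{1+\alpha}\Big(x\cdot Mx+\alpha\frac{(e\cdot Mx)^2}m-1\Big),
\]
with equality where $v>0$. If $\varrho\le0$, the inequality still holds, because $v$ vanishes on the line and the middle expression is nonnegative. By Fubini's theorem, these statements hold in the sense of distributions on $\rr^d$.

We integrate against $\mu$ and use \eqref{riccati}. This gives $\aaa_0v\le q-\lambda$, with equality on $\{v>0\}$, where $\lambda=\omega_\alpha I(M)/(1+\alpha)$. By Lemma \ref{lem:identify}, $v=U_\lambda$. As $\max v=1$, we have $\lambda=\lambda_*$ and $v=U$. In particular, $M$ is unique. Finally, multiplying \eqref{riccati} by $M^{-1}$ and taking the trace gives $\tr(QM^{-1})=(d+\alpha)\lambda_*$.
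\end{proof}

\paragraph{Examples.} We stay in the quadratic case.
\begin{itemize}
\item[-] \emph{A Gaussian component.} If $\Sigma\ne0$, then $r^2\psi(\xi/r)\to\frac12\xi\cdot\Sigma\xi$ for any $b$ and $\nu$. We can take $\eps=c^{1/4}$, and \eqref{riccati} becomes $Q=2\tr(\Sigma M)M+4M\Sigma M$, the Riccati equation of the diffusion literature \cite{AMS,CRT2,GL}. For $d=1$ and $\Sigma=\sigma^2$, the half-length of $D$ is $(6\sigma^2/Q)^{1/4}$, and we recover \eqref{intro2}. The jumps do not enter the constant, even if they carry most of the variance.

\item[-] \emph{Tempered stable prices.} Let $d=1$ and $\Sigma=0$, and let $\nu$ have density $\gamma n(z)e^{-\vartheta|z|}$, with $1<\alpha<2$ and $\vartheta\ge0$. Part (i) applies with $\eps=c^{1/(2+\alpha)}$. If the wholesale price jumps only upwards, then $a=1$ and $\hat a=\alpha-1$. So $D=\,]-2\ell,\alpha\ell[$ and $z^*=(\alpha-2)\ell<0$, even when the price is a martingale.

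\item[-] \emph{Independent commodities.} If $\Psi_0(\xi)=\sum_j\gamma_j|\xi_j|^\alpha$ with $\alpha<2$, the limit process jumps only along the axes. The set $D$ is nevertheless an ellipsoid.

\item[-] \emph{Lower activity.} For normal inverse Gaussian prices, and for prices of bounded variation with nonzero drift, $\alpha=1$ and $\eps=c^{1/3}$. For driftless variance gamma prices, $\alpha=0$ and $H(r)=\log(1/r)$, so $\eps$ has order $\sqrt{c\log(1/c)}$.
\end{itemize}

\paragraph{Robustness.} Let Assumption \ref{ass:S} hold with $\alpha>0$. Then $c=o(\eps^p)$, so \eqref{VG} and Theorem \ref{thm:limit} give $y_v/\rho-V(x)\sim\lambda_*\eps^p/\rho$. Moreover, $V(x)$ is convex in $c$, as a supremum of affine functions. By the monotone density theorem \cite[\S1.7]{BGT}, both one-sided derivatives satisfy
\[
\frac{\partial V}{\partial c}(x)\sim-\frac p{p+\alpha}\,\frac{\lambda_*\eps^p}{\rho c}\longrightarrow-\infty.
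\]
This extends \cite[Prop.~5.6]{Basei}. In the Brownian case the right-hand side is $-\sigma\sqrt Q/(\rho\sqrt{6c})$. (The factor $\sqrt Q$ follows from the proof given there, but is missing from the statement.)

\section{Extensions of the model}
\label{sec:ext}

\paragraph{State-dependent costs.} Suppose that an intervention made in state $x$ costs $cK(x)$. Accordingly, set $\mm V=\sup V-cK$ and $\cc(c)=\{V>\mm V\}$.

\begin{prop}
Let $K\in C_b^3(\rr^d)$ satisfy $\inf K>0$ and $K(0)=1$. If Assumptions \ref{ass:R} and \ref{ass:S} hold with $\alpha>0$, then \eqref{profile} and \eqref{shape} remain true.
\end{prop}

\begin{proof}
Let $\tilde G_\lambda=\st[\aaa,\lambda-\bar g-c\aaa K]$ and $v_\lambda=\tilde G_\lambda-cK$. We have
\[
G_{\lambda-c\|\aaa K\|_\infty}\le\tilde G_\lambda\le G_{\lambda+c\|\aaa K\|_\infty},
\]
and $c=o(\eps^p)$. So Proposition \ref{prop:stab} also holds for the rescaled functions $H(\eps)\eps^{-p}\tilde G_{\eps^p\lambda}(\eps\,\cdot)$.

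For fixed $\lambda>0$, the support of $\tilde G_{\eps^p\lambda}$ thus shrinks to the origin, where $K=1$. For small $c$, it follows that $\sup v_{\eps^p\lambda}$ is negative if $\lambda<\lambda_*$ and positive if $\lambda>\lambda_*$. By continuity and monotonicity, there is $\tilde\lambda\sim\lambda_*\eps^p$ such that $v=v_{\tilde\lambda}$ has supremum $0$. It is attained at a point $x^*$ with $\tilde G_{\tilde\lambda}(x^*)>0$.

By Dynkin's formula for $K$, the process \eqref{snell} with $(v,\tilde\lambda)$ in place of $(G,\lambda)$ is a supermartingale, and a martingale up to the exit from $\{\tilde G_{\tilde\lambda}>0\}$. Moreover, $v(X_n^+)-v(X_n^-)\le cK(X_n^-)$, with equality for a shift from $\{\tilde G_{\tilde\lambda}=0\}$ to $x^*$. The proof of Proposition \ref{prop:verif} therefore gives $V=(y_v-\tilde\lambda)/\rho+v$, so that $V-\mm V=\tilde G_{\tilde\lambda}$. We conclude as in Theorem \ref{thm:limit}.
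\end{proof}

\paragraph{Mean reversion.} We return to a constant cost, and add to \eqref{defX} a term $\int_0^t\beta_s\,ds$. The process $\beta$ is progressively measurable, is not affected by the control, and satisfies
\[
\ee\int_0^\infty e^{-\rho t}|\beta_t|\,dt<\infty.
\]
This covers the mean-reverting prices $dS_t=-\vartheta(S_t-\bar s)\,dt-dY_t$, with $\vartheta>0$ and $\ee|Y_1|<\infty$, a direction proposed in \cite{Basei}. The spread alone is no longer a Markov process. We obtain the value and almost optimal policies, but not the exact continuation region.

\begin{prop}
Let Assumptions \ref{ass:R} and \ref{ass:S} hold with $\alpha>1$, in either case of Theorem \ref{thm:explicit}. For $\theta<1$ close to $1$, let $u^\theta$ move the spread to $\eps z^*$ whenever it is outside $\theta\eps D$. Then
\[
\lim_{c\to0^+}\frac{y_v/\rho-V(x)}{\eps^2}=\lim_{\theta\to1^-}\limsup_{c\to0^+}\frac{y_v/\rho-J(x;u^\theta)}{\eps^2}=\frac{\lambda_*}\rho.
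\]
\end{prop}

\begin{proof}
Let $\tilde c=\eps^2/H(\eps)$ and $w\in C_c^\infty$. Apply It\^o's formula to $e^{-\rho t}\tilde c\,w(X_t/\eps)$. The contribution of $\beta$ is $O(\tilde c/\eps)$, which is $o(\eps^2)$ because $\alpha>1$. So, uniformly over admissible controls,
\begin{equation}
\label{ito}
\ee\bigg[\eps^2\!\int_0^\infty\! e^{-\rho t}\aaa_\eps w(X_t/\eps)\,dt+\tilde c\sum_ne^{-\rho\tau_n}\big(w(X_n^+/\eps)-w(X_n^-/\eps)\big)\bigg]=o(\eps^2).
\end{equation}

Let $0<\lambda<\lambda'<\lambda_*$ and $w=U_{\lambda'}*\varphi_\delta$, with $\delta$ small. By Lemma \ref{lem:basic}(ii), \eqref{genconv} and \eqref{gconv}, we have $\aaa_\eps w\le g_\eps-\lambda$ for small $c$. Also $0\le\tilde cw\le c$, since $\sup w<1$. Then \eqref{ito} gives $y_v/\rho-V(x)\ge\lambda\eps^2/\rho+o(\eps^2)$.

For the opposite bound, take $w=U*\varphi_\delta$, with $\delta$ so small that $\theta D+B_{2\delta}\subseteq D$. On $\theta D$ we have $\aaa_0w\ge q-\lambda_*$, hence $\aaa_\eps w\ge g_\eps-\lambda_*-o(1)$ uniformly. Under $u^\theta$, each increment of $w$ in \eqref{ito} is at least
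\[
m_{\theta,\delta}=w(z^*)-\sup_{\rr^d\setminus\theta D}w\le1,
\]
and $m_{\theta,\delta}\to1$ as first $\delta\to0$ and then $\theta\to1$. The intervention times do not accumulate, because the uncontrolled paths are c\`adl\`ag and $z^*\in\theta D$. It\^o's formula stopped at $\tau_n$ bounds $\ee\sum_{j\le n}e^{-\rho\tau_j}$ uniformly in $n$, so $u^\theta$ is admissible. Now \eqref{ito} gives
\[
(m_{\theta,\delta}-o(1))\big(y_v/\rho-J(x;u^\theta)\big)\le\lambda_*\eps^2/\rho+o(\eps^2).
\]
The two bounds prove the claim.
\end{proof}

\section{Conclusions}
\label{sec:concl}

For L\'evy wholesale prices and payoffs satisfying Assumption \ref{ass:R}, the size of the continuation region at small cost is determined, up to constants, by the function $h$. For a quadratic maximum, the fourth root of \cite{Basei} occurs precisely when the prices have a Gaussian component. Under local stability the rescaled region converges, and for a quadratic maximum we have found its limit in dimension one and for all symmetric stable limits.

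Two questions remain open here. For skewed limits in dimension $d\ge2$, Theorem \ref{thm:limit} applies, but we have no formula for $D$. For mean-reverting prices, we do not know whether the exact continuation region satisfies \eqref{shape}.

\end{document}
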